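\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Hi}{H_{\mathrm I}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Kin}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Conserving Angular Momentum\\ with Non-Equivariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned potential that is only approximately rotation invariant exerts a spurious torque, and removing this torque by averaging over the group is expensive. We show that conservation is much cheaper than invariance. We give an explicit integrator, symplectic on a slightly extended phase space, that evaluates the model once per step. Between steps it turns the model about an axis determined by the accumulated error in angular momentum. For every real-analytic potential with symmetry error $\varepsilon$, it conserves angular momentum to $O(\varepsilon)$ and energy to $O(\varepsilon+h^2)$ for $\exp(ch^{-1/2})$ steps of size $h$. In three dimensions, no sequence of rotations fixed in advance gives this guarantee beyond $\exp(Ch^{-1/4})$ steps. For a general compact connected group, the cost of prescribed augmentation is governed by the dimension of the group, and the cost of our method by its rank.
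\end{abstract}

\section{Introduction}

Machine-learned force fields are increasingly built without exact rotational symmetry, which they learn approximately from augmented data \citep{PET,Bigi}. The price is paid in simulations, where angular momentum is no longer a first integral. Klinteb\"ack, Ortner and Silberman \citep{KOS} studied this problem for polynomial least squares. They showed that $T$ random rotations reduce the symmetry error at a rate close to $T^{-1/2}$. A quadrature rule removes the error, but for a model of degree $K$ on $\SO(3)$ it needs of order $K^3$ rotations. They concluded that, outside the integrable case, a simulation that relies on conservation laws calls for exact symmetrisation. They found no augmentation that is both cheap and accurate, and left nonlinear models open.

We take up these questions for the property that motivated them, namely conservation. We leave the trained model unchanged and ask how many rotated copies of it a simulation has to evaluate.

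Several remedies of this kind are in use. Averaging over a grid of rotations slows the drift and multiplies the cost. A fresh random rotation at each step is cheap, but spoils energy conservation \citep{Langer,Bigi}. Projecting the momenta after each step restores the first integrals \citep{Ripken}, but is not symplectic. Weighted frames attached to the particles give exact invariance \citep{PET,Dym}; the general construction in \citep{Dym} uses of order $N^2$ rotations for $N$ particles in space, and a single continuous canonicalisation does not exist. Bounds on the number of group elements needed to symmetrise a function are proved in \citep{TWJ,TW}. They do not concern the dynamics.

In Section~\ref{sec:setting} we formulate the problem. In Section~\ref{sec:analysis} we make the orientation of the model a dynamical variable and prove three results, which for $\SO(3)$ read as follows. For polynomial models, coupling to a compact Hamiltonian system bounds the error in angular momentum for all time, and the least number of rotations that achieves this is exactly $K+1$ (Theorem~\ref{thm:reservoir}). Our main result is that one rotation per step, chosen by feedback, conserves both angular momentum and energy for $\exp(ch^{-1/2})$ steps (Theorem~\ref{thm:feedback}). It holds for all analytic models, including deep networks with analytic activations, and needs no integrability. Finally, the feedback cannot be dispensed with: we prove a sharp lower bound for all augmentation schedules that ignore the state (Theorem~\ref{thm:lower}). A run of $L$ steps costs such schedules of order $\log^4L$ force evaluations per unit time, against $\log^2L$ with feedback. Section~\ref{sec:dims} spells out the method in two and three dimensions.

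We borrow several ideas. Light fictitious degrees of freedom go back to Car and Parrinello \citep{CP}, and it is well known that adding a reference frame makes any interaction invariant \citep{MM}. The torus action we use is that of Thimm's method \citep{GS}. Exponentially accurate averaging is due to Neishtadt \citep{Neishtadt}, and was applied to symplectic integrators in \citep{BG}. Prescribed sequences of symmetry operations are used to suppress symmetry breaking in quantum systems \citep{VKL,Tran,AM}, and the emergent cyclic symmetry in Lemma~\ref{lem:averaging} is a classical analogue of that in \citep{EBN}. To our knowledge, the feedback rule, the resulting passage from the dimension of the group to its rank, and the lower bounds are new.

\section{Conservation under approximate symmetry}
\label{sec:setting}

Let $G\subset\SO(d)$ be a closed connected group of dimension $D\ge1$ and rank $r$. Its Lie algebra $\mathfrak g$ carries the inner product $\langle\xi,\eta\rangle=\frac12\Tr(\xi^{\top}\eta)$. The group acts by left multiplication on the positions and momenta $z=(q,p)\in\mathbb R^{d\times N}\times\mathbb R^{d\times N}$. The angular momentum $J(z)\in\mathfrak g$ is defined by $\langle J(z),\xi\rangle=p\cdot\xi q$.

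Let $\Kin(z)$ be an invariant kinetic energy and $V(q)$ a potential. With $dQ$ the normalised Haar measure, we set
\[
 \sym V(q)=\int_GV(Qq)\,dQ,\qquad \Hi=\Kin+\sym V .
\]
The main example is $\Kin=\frac12|p|^2$. Particles on spheres, as in \citep{KOS}, are covered by taking $\Kin=\frac12\sum_i(|q_i|^2|p_i|^2-(q_i\cdot p_i)^2)$ and extending $V$ to be homogeneous of degree zero in each $q_i$.

We make the usual assumption of backward error analysis \citep[Chapter IX]{HLW}. We fix a compact $G$-invariant set $\cK$ in phase space and suppose that $\Kin$ and $V$ extend holomorphically to its complex $\rho$-neighbourhood $\cK_\rho$, where they are bounded by $M$.

\begin{definition}
For $0<\varepsilon\le1$, the potential $V$ is \emph{$\varepsilon$-invariant} if $|V-\sym V|\le\varepsilon$ on $\cK_\rho$.
\end{definition}

Such a potential can destroy angular momentum in a time of order $1/\varepsilon$. For example, $V=\frac12(1+\varepsilon)^2q_1^2+\frac12q_2^2$ in the plane has the trajectory $(\cos(1+\varepsilon)t,\sin t)$, along which $J=\cos\varepsilon t+O(\varepsilon)$.

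\subsection{Augmentation During a Simulation}

Write $\varphi^F_t$ for the flow of a Hamiltonian $F$. The Verlet step for a potential $U$ is
\[
 \Phi_h[U]=\varphi^{\Kin}_{h/2}\circ\varphi^U_h\circ\varphi^{\Kin}_{h/2},
\]
and it needs one evaluation of $\nabla U$. For a probability measure $\mu$ on $G$, let $V_\mu(q)=\int V(Q^{\top}q)\,\mu(dQ)$.

\begin{definition}
A \emph{schedule with $T$ rotations} is a sequence of probability measures $\mu_k$ on $G$, each with at most $T$ atoms, fixed before the simulation. It defines the method $z_{k+1}=\Phi_h[V_{\mu_k}](z_k)$, whose \emph{cost} is $T/h$ force evaluations per unit time.
\end{definition}

Schedules include quadrature rules with positive weights, cycling through the nodes of a rule, low-discrepancy sequences, and every realisation of a random sequence. With one independent Haar rotation per step, the torque has conditional mean zero. Then $\mathbb E|J(z_k)-J(z_0)|^2$ is $h^2$ times the sum of the mean square torques, so the error accumulates as in a random walk.

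\section{Analysis of Dynamic Augmentation}
\label{sec:analysis}

We begin with notation. Let $\mathbb T\subset G$ be a maximal torus with Lie algebra $\mathfrak t$, and let $b_1,\dots,b_r$ be a basis of the lattice $\{\theta\in\mathfrak t: e^{2\pi\theta}=\Id\}$. Fix an open Weyl chamber in $\mathfrak t$ and a unit vector $u_0$ in it. Every regular $S\in\mathfrak g$ can be written as $S=g\,\iota(S)g^{-1}$ with $\iota(S)$ in the chamber, and $g$ is unique modulo $\mathbb T$. For $\theta\in\mathfrak t$ we put $\theta^S=g\theta g^{-1}$. Both $\iota(S)$ and $\theta^S$ are analytic in $S$. For $\SO(3)$, every vector $S\ne0$ is regular, $\iota(S)$ is its length, and $\exp(\theta^S)$ is the rotation about $S$ by the angle $\theta$.

The letters $c,C$ denote positive constants that depend only on $G,u_0,\cK,\rho,M$ and may change from line to line.

\subsection{The Frame as a Dynamical Variable}

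We add to the system a frame $Q\in G$ with spin $S\in\mathfrak g$, so that $(Q,S)\in T^*G$. For a Hamiltonian $F(z,Q,S)$, the variable $z$ obeys the usual equations, and
\begin{equation}\label{eq:frame}
 \dot Q=(\nabla_SF)\,Q,\qquad \dot S=-\partial F+[\nabla_SF,S],\qquad
 \langle\partial F,\xi\rangle=\frac{d}{ds}F(z,e^{s\xi}Q,S)\Big|_{s=0}.
\end{equation}
These are the canonical equations for $d$ extra particles whose positions are the columns of $Q$ and whose total angular momentum is $S$. In particular they make sense for all matrices $Q$. The Poisson bracket $\{F',F\}$ is the derivative of $F'$ along the flow of $F$. For regular $S$ and $\theta\in\mathfrak t$, define
\[
 \Theta_\theta(z,Q,S)=(z,\exp(\theta^S)Q,S).
\]
This is an action of $\mathbb T$.

\begin{lemma}\label{lem:frame}
The map $\Theta_\theta$ is the time-one flow of $\langle\theta,\iota(S)\rangle$. The flow of $V(Q^{\top}q)$ fixes $q$ and $Q$, acts on $p$ as the usual kick, and conserves $J+S$.
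\end{lemma}

\begin{proof}
A variation of $S=g\iota g^{-1}$ has the form $g(\delta\iota+[\xi,\iota])g^{-1}$, and $[\xi,\iota]$ is orthogonal to $\mathfrak t$. Hence $\nabla_S\langle\theta,\iota(S)\rangle=\theta^S$. This commutes with $S$, so \eqref{eq:frame} gives the first claim. For the second, $V(Q^{\top}q)$ does not depend on $p$ or $S$. It is invariant under $(z,Q,S)\mapsto(gz,gQ,gSg^{-1})$, and this action is generated by $J+S$.
\end{proof}

Thus the spin records the error in $J$, and our task is to keep it small. Since $|S|=|\iota(S)|$, this only requires invariance under the $r$-dimensional action $\Theta$.

\subsection{Quadrature Augmentation on a Torus}

We first use this observation in continuous time and for polynomial models.

\begin{definition}
A \emph{reservoir of degree $K$ with $T$ rotations} is a compact symplectic manifold $\mathcal M$ with a Hamiltonian action of $G$, together with probability measures $\mu_x$ on $G$, $x\in\mathcal M$, each with at most $T$ atoms. We require that $(q,x)\mapsto V_{\mu_x}(q)$ be smooth and $G$-invariant for every $N$ and every polynomial $V$ of degree at most $K$.
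\end{definition}

Let $S\colon\mathcal M\to\mathfrak g$ be the momentum map. By Noether's theorem, the flow of $\Kin+V_{\mu_x}(q)$ conserves $J+S$. Therefore $|J(t)-J(0)|\le2\max|S|$ for all time, and rescaling the symplectic form of $\mathcal M$ makes this bound as small as we wish. Within $\cK$, the energy $\Hi$ varies by at most $2\varepsilon$. When $\mathcal M$ is a point, a reservoir is a quadrature rule of degree $K$.

\begin{theorem}\label{thm:reservoir}
The least number of rotations in a reservoir of degree $K\ge1$ lies between $cK^r$ and $CK^r$, with constants depending only on $G$. For $\SO(2)$ and $\SO(3)$ it equals $K+1$.
\end{theorem}

\begin{proof}
Let $\mathcal M\cong G/\mathbb T$ be the adjoint orbit of $u_0$ with its standard symplectic form. In the basis $b_1,\dots,b_r$, the function $\theta\mapsto V(e^{-\theta}g^{\top}q)$ is a trigonometric polynomial of degree at most $aK$ in each coordinate. Here the integer $a$ depends only on $G$, and $a=1$ for $\SO(2)$ and $\SO(3)$. For $x=gu_0g^{-1}$, let $\mu_x$ be uniform on the points $ge^{\theta}$, where $\theta$ runs over the uniform grid with $(aK+1)^r$ points. Then
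\[
 V_{\mu_x}(q)=\int_{\mathbb T}V(R^{\top}g^{\top}q)\,dR ,
\]
which does not depend on the choice of $g$ and is smooth and invariant.

Conversely, take any reservoir, and let $\xi\in\mathfrak t$ generate a dense subgroup of $\mathbb T$. At a maximum $x$ of $\langle S,\xi\rangle$ the vector field of $\xi$ vanishes, so $x$ is fixed by $\mathbb T$. Write $\mu_x=\sum_jw_j\delta_{Q_j}$ with $w_j>0$. Invariance gives
\[
 \sum_jw_jV(Q_j^{\top}Rq)=\sum_jw_jV(Q_j^{\top}q)\qquad(R\in\mathbb T).
\]
Hence, if $V$ has degree at most $K$, is nonnegative on $Gq$ and vanishes at all $Q_j^{\top}q$, then it vanishes on $Q_1^{\top}\mathbb Tq$.

Apply this with $N=d$, $q=\Id$ and $V=P^2$. It shows that a polynomial $P$ of degree at most $K/2$ is determined on $Q_1^{\top}\mathbb T$ by $T$ of its values. The weights of $\mathbb R^d$ include $r$ linearly independent ones, so these restrictions form a space of dimension at least $cK^r$. Thus $T\ge cK^r$.

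For $\SO(2)$ and $\SO(3)$, take $N=1$ and a unit vector $q$ that is not fixed by $\mathbb T$. The polynomial $V(y)=\prod_j(1-y\cdot Q_j^{\top}q)$ has degree at most $T$. On the unit sphere it is nonnegative and vanishes exactly at the points $Q_j^{\top}q$. It does not vanish on a circle, so $T>K$.
\end{proof}

\subsection{Feedback Augmentation}

We now spread the average over the torus across many time steps. The parameters are an integer $n\ge2$, a tolerance $\sigma>0$, and a sequence $R_k\in G$ of period $\ell$. The basic method has $\ell=1$ and $R_k=\Id$; longer cycles are needed only in Lemma~\ref{lem:consistency}. Put
\[
 \alpha=2\pi\sum_{a=1}^rn^{-a}b_a,\qquad Q_0=\Id,\qquad S_0=\sigma u_0,
\]
and iterate
\begin{equation}\label{eq:method}
\begin{aligned}
 z_{k+1}&=\Phi_h\big[V\big((Q_kR_k)^{\top}\cdot\big)\big](z_k),\\
 S_{k+1}&=S_0+J(z_0)-J(z_{k+1}),\\
 Q_{k+1}&=\begin{cases}\exp(\alpha^{S_{k+1}})\,Q_k&\text{if $\ell$ divides $k+1$},\\ Q_k&\text{otherwise}.\end{cases}
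\end{aligned}
\end{equation}
Each step uses one force evaluation. By Lemma~\ref{lem:frame} it is a composition of Hamiltonian flows, hence symplectic on the extended phase space. Throughout this subsection we write
\[
 \kappa=\max(1,\varepsilon/\sigma),\qquad \tau=n^r\ell h,
\]
and assume that $\kappa\tau n\le c_0$. The small constant $c_0$ is chosen last.

We use the scaled spin $u=S/\sigma$ and write $x=(z,Q,u)$. The bracket becomes $\{\,,\}_z+\sigma^{-1}\{\,,\}_{Q,u}$, where neither part depends on $\sigma$. Choose $\delta\in(0,1]$ such that the closed $\delta$-ball about $u_0$ in $\mathfrak t$ lies in the chamber, and let
\[
 \cD=\cK\times G\times\{u\text{ regular}:|\iota(u)-u_0|\le\delta\}.
\]
This set is compact and $\Theta$-invariant, and $\Theta$ extends holomorphically to a complex neighbourhood of it. For $0<s\le s_0$, with $s_0$ a small constant, let $\cD_s$ be the set of complex $x$ with $\max_{\theta\in\mathfrak t}\dist(\Theta_\theta x,\cD)<s$. These sets are $\Theta$-invariant. The derivatives of $\Theta_\theta x$ in $x$ and $\theta$ are bounded, which gives two further properties:
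\begin{enumerate}
\item[(i)] for $s'<s$, the ball of radius $c(s-s')$ about any point of $\cD_{s'}$ lies in $\cD_s$;
\item[(ii)] $\Theta_\theta\cD_{s_0/4}\subset\cD_{s_0/2}$ for all complex $\theta$ with $|\operatorname{Im}\theta|\le c$.
\end{enumerate}

A \emph{perturbation} is a pair $f=(A,B)$ of holomorphic functions on $\cD_s$, real at real points, where $A$ depends only on $z$. It stands for the function $h^2A+\varepsilon B$. Its norm $\|f\|_s$ is the supremum of $|A|+|\nabla A|+|B|+|\nabla B|$ over $\cD_s$, and over $t$ if $f$ depends on time. The bracket of $f$ with $\chi=(A',B')$ is the perturbation
\[
 \Big(h^2\{A,A'\}_z,\ \ h^2\{A,B'\}_z+h^2\{B,A'\}_z+\varepsilon\{B,B'\}_z+\frac\varepsilon\sigma\{B,B'\}_{Q,u}\Big),
\]
and $\{\Hi,\chi\}=(\{\Hi,A'\}_z,\{\Hi,B'\}_z)$. By (i) and Cauchy's estimate,
\begin{equation}\label{eq:bracket}
 \|\{f,\chi\}\|_{s'}\le\frac{C\kappa}{s-s'}\|f\|_s\|\chi\|_s .
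\end{equation}
The same holds for $f=\Hi$ with the convention $\|\Hi\|_s=1$. The vector field of $\chi$ is bounded by $C\kappa\|\chi\|_s$, and its $z$-component by $C(h^2+\varepsilon)\|\chi\|_s$.

We call a perturbation \emph{twisted} if it is piecewise continuous in $t$ and both components satisfy $f(x,t+\ell h)=f(\Theta_\alpha x,t)$. Since $\Theta_\alpha$ has order $n^r$, a twisted perturbation has period $\tau$.

\begin{lemma}\label{lem:interpolation}
Let $y_k=\Theta_{-\lfloor k/\ell\rfloor\alpha}(z_k,Q_k,S_k/\sigma)$. There is a twisted perturbation $f$ with $\|f\|_{s_0}\le C$ such that the following holds. If $y_k\in\cD$, then the trajectory of $\Hi+f$ that starts at $y_k$ at time $kh$ stays in $\cD_{s_0/8}$ until time $(k+1)h$ and then equals $y_{k+1}$.
\end{lemma}

\begin{proof}
Put $V_{\mathrm P}=(V-\sym V)/\varepsilon$. For $R\in G$ and complex $|\varepsilon'|\le2$, let
\[
 U(q,Q)=\sym V(q)+\varepsilon'V_{\mathrm P}((QR)^{\top}q).
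\]
For $\varepsilon'=\varepsilon$ and $Q\in G$ this is $V((QR)^{\top}q)$. On the extended space, the family $s\mapsto\varphi^{\Kin}_{s/2}\circ\varphi^U_s\circ\varphi^{\Kin}_{s/2}$ is generated by the time-dependent Hamiltonian
\[
 F_s=\tfrac12\Kin+U\circ\varphi^{\Kin}_{-s/2}+\tfrac12\Kin\circ\varphi^U_{-s}\circ\varphi^{\Kin}_{-s/2}.
\]
This function involves neither $u$ nor $\sigma$. It is holomorphic and bounded by $C$ for $(z,Q)$ near $\cK\times G$, $|s|\le c$ and $|\varepsilon'|\le2$. For $\varepsilon'=0$ it depends only on $z$ and $s$. In that case it equals $\Hi$ at $s=0$, where its $s$-derivative is $-\frac12\{U,\Kin\}-\frac12\{\Kin,U\}=0$. Cauchy's estimates therefore give, for $\varepsilon'=\varepsilon$ and $0\le s\le h$,
\[
 F_s=\Hi+h^2A_s+\varepsilon B_{s,R},\qquad\|(A_s,B_{s,R})\|_{s_0}\le C .
\]
For $t=kh+s$ with $0\le s<h$, set $f(\cdot,t)=(A_s,B_{s,R_k})\circ\Theta_{\lfloor k/\ell\rfloor\alpha}$. Then $f$ is twisted. The maps $\Theta_\theta$ preserve the bracket and $\Hi$, so by Lemma~\ref{lem:frame} the flow of $\Hi+f$ takes $y_k$ to $y_{k+1}$. During the step the point moves by at most $C\kappa h\le Cc_0$.
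\end{proof}

\begin{lemma}\label{lem:averaging}
There is a time-dependent canonical transformation $\Xi_t\colon\cD_{s_0/2}\to\cD_{s_0}$ that turns $\Hi+f$ into $\Hi+v+f_*$, where $v$ does not depend on time and
\[
 v\circ\Theta_\alpha=v,\qquad\|v\|_{s_0/2}\le C,\qquad\|f_*\|_{s_0/2}\le C2^{-n}.
\]
It moves points by at most $C\kappa\tau$, and their $z$-components by at most $C(h^2+\varepsilon)$.
\end{lemma}

\begin{proof}
We perform $n$ averaging steps, on the domains with indices $s_j=s_0(1-\frac j{2n})$. Let $C_1$ bound $\|f\|_{s_0}$. Suppose that after $j$ steps the Hamiltonian is $\Hi+v_j+f_j$, where $v_j$ is autonomous and $\Theta_\alpha$-invariant, $f_j$ is twisted, and
\[
 \|f_j\|_{s_j}\le C_12^{-j},\qquad \|v_j\|_{s_j}\le2C_1(1-2^{-j}).
\]
The time average $\bar f_j$ of $f_j$ is $\Theta_\alpha$-invariant. Put $v_{j+1}=v_j+\bar f_j$ and
\[
 \chi(x,t)=\frac1\tau\int_0^\tau t'\,(f_j-\bar f_j)(x,t+t')\,dt' .
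\]
Then $\chi$ is twisted, $\partial_t\chi=f_j-\bar f_j$ and $\|\chi\|_{s_j}\le\tau\|f_j\|_{s_j}$. The vector field of $\chi$ is bounded by $C\kappa\tau2^{-j}\le Cc_0/n$. By (i), its flow with $t$ frozen maps $\cD_{s_{j+1}}$ into $\cD_{s_j}$ for all complex times of modulus at most $2$.

Substituting the time-one map replaces a Hamiltonian $F$ by $F\circ\varphi^\chi_1-\int_0^1\partial_t\chi\circ\varphi^\chi_s\,ds$. With $\mathcal L=\{\cdot,\chi\}$, the result is $\Hi+v_{j+1}+f_{j+1}$, where
\[
 f_{j+1}=\sum_{i\ge1}\frac{\mathcal L^i(\Hi+v_j+f_j)}{i!}-\sum_{i\ge1}\frac{\mathcal L^i(f_j-\bar f_j)}{(i+1)!}
\]
is again twisted. Divide $s_j-s_{j+1}$ into $i$ equal parts and apply \eqref{eq:bracket} $i$ times. Since $i^i\le e^ii!$, we obtain
\[
 \|\mathcal L^iF\|_{s_{j+1}}\le i!\,\big(C\kappa\tau n\|f_j\|_{s_j}\big)^i\|F\|_{s_j}
\]
whenever $F$ is $\Hi$ or a perturbation. For small $c_0$ this yields $\|f_{j+1}\|_{s_{j+1}}\le Cc_0\|f_j\|_{s_j}\le\frac12\|f_j\|_{s_j}$, which closes the induction. We let $\Xi_t$ be the composition of the $n$ substitutions. Their displacements are bounded by geometric series with the stated sums.
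\end{proof}

\begin{theorem}\label{thm:feedback}
There are constants $c_0,c,C>0$, depending only on $G,u_0,\cK,\rho,M$, with the following property. Let $V$ be $\varepsilon$-invariant and suppose that
\[
 \max(1,\varepsilon/\sigma)\,\ell h\,n^{r+1}\le c_0 .
\]
For all $k\le e^{cn}$, as long as the iterates $z_k$ remain in $\cK$, the method \eqref{eq:method} is well defined and
\[
 |J(z_k)-J(z_0)|\le3\sigma,\qquad|\Hi(z_k)-\Hi(z_0)|\le C(h^2+\varepsilon).
\]
\end{theorem}

\begin{proof}
We first show that $v=(A,B)$ is almost invariant under the whole torus. Fix $x\in\cD_{s_0/4}$ and write $\theta=\sum_a\theta_ab_a$. By (ii), the periodic function $\theta\mapsto B(\Theta_\theta x)$ is holomorphic and bounded in a fixed strip. Its Fourier coefficient at $j\in\mathbb Z^r$ is therefore at most $Ce^{-c|j|}$. The function is invariant under translation by $\alpha$, so this coefficient vanishes unless $\sum_aj_an^{-a}$ is an integer. If all $|j_a|<n$, that condition forces $j_r=0$, then $j_{r-1}=0$, and so on. Hence the $\theta$-gradient is at most $Ce^{-c_1n}$, and we may take $c_1\le\log2$.

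Let $k\le e^{c_1n}$ and assume inductively that $y_0,\dots,y_{k-1}\in\cD$. Lemma~\ref{lem:interpolation} gives a trajectory $y(t)\in\cD_{s_0/8}$ through $y_0,\dots,y_k$; in particular $S_k$ is regular. The map $\Xi_t-\mathrm{id}$ is $O(c_0)$ on $\cD_{s_0/2}$, and so is its derivative on $\cD_{s_0/4}$. By the contraction principle, $y(t)=\Xi_t(\tilde y(t))$ for a real trajectory $\tilde y(t)\in\cD_{s_0/4}$ of $\tilde F=\Hi+v+f_*$.

Let $\tilde u$ be the scaled spin of $\tilde y$. Functions of $z$ are $\Theta$-invariant, so Lemma~\ref{lem:frame} gives, for unit vectors $\theta\in\mathfrak t$,
\[
 \Big|\frac d{dt}\langle\theta,\iota(\tilde u)\rangle\Big|=\frac1\sigma\Big|\frac d{ds}\tilde F(\Theta_{s\theta}\tilde y,t)\Big|_{s=0}\Big|\le C\kappa e^{-c_1n}.
\]
Similarly,
\[
 \Big|\frac d{dt}(\Hi+v)(\tilde y)\Big|=|\{\Hi+v,f_*\}|\le C\kappa(h^2+\varepsilon)2^{-n}.
\]
Up to time $kh\le he^{c_1n}$, these two quantities change by at most $C\kappa h$ and $C\kappa h(h^2+\varepsilon)$. We undo $\Xi_t$ at both ends and use $|v|\le C(h^2+\varepsilon)$. This gives the energy bound, and also
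\[
 |\iota(S_k/\sigma)-u_0|\le C\kappa\tau\le\delta .
\]
Thus $y_k\in\cD$ whenever $z_k\in\cK$, which closes the induction. Finally, $|J(z_k)-J(z_0)|=|S_k-S_0|\le(2+\delta)\sigma$.
\end{proof}

\begin{remark}\label{rem:parameters}
Take $\ell=1$. With $\sigma=\varepsilon$ and the largest admissible $n$, the error in $J$ is at most $3\varepsilon$ for $\exp(ch^{-1/(r+1)})$ steps. For a shorter run of $L$ steps we may take $n$ of order $\log L$ and $\sigma=\varepsilon hn^{r+1}/c_0$, which gives
\[
 |J(z_k)-J(z_0)|\le C\varepsilon h(\log L)^{r+1},\qquad k\le L .
\]
Up to the logarithm, this is the error of one uncorrected step. If $\cK$ is a sublevel set $\{\Hi\le E+1\}$, $\Hi(z_0)\le E$ and $h+\varepsilon$ is small, then the energy bound itself keeps the iterates in $\cK$.
\end{remark}

A longer cycle makes the trajectories converge to those of the exactly symmetrised model, still with one evaluation per step.

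\begin{lemma}\label{lem:consistency}
In the setting of Theorem~\ref{thm:feedback}, suppose that $|\ell^{-1}\sum_{j<\ell}V(R_j^{\top}q)-\sym V(q)|\le\eta$ on $\cK_{\rho/2}$. As long as the trajectory $z(t)$ of $\Hi$ with $z(0)=z_0$ also stays in $\cK$,
\[
 |z_k-z(kh)|\le Ce^{Ckh}(h^2+\eta+\varepsilon\ell h).
\]
\end{lemma}

\begin{proof}
Taylor expansion gives $z_{k+1}=\varphi^{\Hi}_h(z_k)+hY_k(z_k)+O(h^3+\varepsilon h^2)$. Here $Y_k$ is the Hamiltonian vector field of $V((Q_kR_k)^{\top}\cdot)-\sym V$, which is $O(\varepsilon)$ in $C^1$. During one cycle $Q_k$ is constant, so the fields $Y_k$ sum to $O(\ell\eta)$, while $z_k$ moves by $O(\ell h)$. A full cycle therefore differs from the exact flow by $O(\ell h(h^2+\eta+\varepsilon\ell h))$, and an incomplete one by $O(h^2+\varepsilon\ell h)$. The discrete Gronwall inequality concludes the proof.
\end{proof}

If the $R_j$ are the first $\ell$ terms of an equidistributed sequence and $\ell\to\infty$ slowly as $h\to0$, this bound tends to zero for a fixed model.

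\subsection{Prescribed Augmentation}

We now show that no schedule can match Theorem~\ref{thm:feedback} when $r<D$. The idea is that a schedule has to act as a quadrature rule in time and orientation jointly, that is, in $D+1$ dimensions. We exploit its failure with a weakly perturbed oscillator. The difficulty is to control the nonlinear dynamics for exponentially many steps. For this we use a dyadic estimate in the spirit of Young \citep{Young} and of Christ and Kiselev \citep{CK}.

\begin{lemma}\label{lem:dyadic}
Let $L=2^s$, $a>0$ and $\zeta_{k+1}=\zeta_k+aX_k(\zeta_k)$, where the $X_k$ are $C^1$ vector fields. Let $\|X\|$ be the supremum of $|X|+|DX|$ on the open ball of radius $\varrho$ about $\zeta_0$. For dyadic intervals $I\subset[0,L)$ put $X_I=\sum_{k\in I}X_k$. Suppose that
\[
 a^2\sum_I\|X_I\|^2\le\vartheta^2,\qquad(s+3)\vartheta<\min(1,\varrho).
\]
Then $\zeta_0,\dots,\zeta_L$ lie in the ball, and $|\zeta_L-\zeta_0-aX_{[0,L)}(\zeta_0)|\le2\vartheta^2$.
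\end{lemma}

\begin{proof}
For $I=[i,j)$ let $\Delta_I=\zeta_j-\zeta_i-aX_I(\zeta_i)$. This vanishes when $I$ is a singleton. Suppose that $\zeta_0,\dots,\zeta_{k-1}$ lie in the ball, and let $I\subset[0,k)$ have halves $I'=[i,m)$ and $I''=[m,j)$. Then
\[
 \Delta_I=\Delta_{I'}+\Delta_{I''}+a\big(X_{I''}(\zeta_m)-X_{I''}(\zeta_i)\big),\qquad|\zeta_m-\zeta_i|\le a\|X_{I'}\|+|\Delta_{I'}|,
\]
and so
\[
 |\Delta_I|\le(1+\vartheta)(|\Delta_{I'}|+|\Delta_{I''}|)+\tfrac12a^2(\|X_{I'}\|^2+\|X_{I''}\|^2).
\]
Since $(1+\vartheta)^s\le e$, iteration gives $|\Delta_I|\le2a^2\sum_{I'\subset I}\|X_{I'}\|^2$, summed over all dyadic subintervals. Now $[0,k)$ is a disjoint union of at most $s+1$ dyadic intervals. Hence $|\zeta_k-\zeta_0|\le(s+1)\vartheta+2\vartheta^2<\varrho$, and both claims follow by induction on $k$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N=2d+2$, $\Kin=\frac12|p|^2$ and $\rho=1$. There are a ball $\cK$ and constants $M,c,C$, depending only on $G$, with the following property. Take $0<h\le\frac13$, $0<\varepsilon\le1$ and any schedule with $T$ rotations, and put
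\[
 n_*=\max\big\{T^{1/D},\,(T/h)^{1/(D+1)}\big\}.
\]
Then there are an $\varepsilon$-invariant polynomial $V$ bounded by $M$ on $\cK_\rho$, an initial point $z_0$ and a number of steps $L\le\varepsilon^{-2}e^{Cn_*}$ such that $z_0,\dots,z_L\in\cK$ and
\[
 |J(z_L)-J(z_0)|\ge c\,\big(n_*+\log(1/\varepsilon)\big)^{-C}.
\]
\end{theorem}

\begin{proof}
Let $n$ be the least odd integer above $C_0n_*$, where $C_0\ge3$ is a large constant. Then $T$ and $1/h$ are at most $n^{D+1}$. The number $L=2^s$ is chosen at the end.

\emph{Step 1: the potential.} We write a configuration as $(Z,Y)\in\mathbb C^{d\times d}\times\mathbb C^d$. The particles are the real and imaginary parts of the columns. Since $n$ is odd, there is a polynomial $P$ of degree $D(n-1)$ with
\[
 P(\cos^2\phi)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^{2D},
\]
and $0\le P\le1$ on $[0,1]$. For $\nu\in[1,3]$, $\gamma\in\{1,i\}$ and $a>0$, set
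\begin{align*}
 W(Z,Y)&=P\big(|\Tr Z|^2/d^2\big)\operatorname{Re}\big(\gamma\,(Y^*Ze_1)^n\big),\\
 V(Z,Y)&=\frac2{h^2}\Big(\sin^2(h)\,|Z|^2+\sin^2(\nu h/2)\,|Y|^2\Big)+aW(Z,Y).
\end{align*}
The quadratic part is invariant and has bounded coefficients.

On $G$ define $\beta(g)=P((\Tr g/d)^2)$. If $\cos\phi=\Tr g/d$, then $|g\mp\Id|^2=2d(1\mp\cos\phi)$. Hence the set where $|\sin\phi|\le t$ has Haar measure at most $Ct^D$. Moreover $\beta\le\min(1,|n\sin\phi|^{-2D})$, and $\beta\ge c$ within distance $1/n$ of $\Id$. It follows that
\begin{equation}\label{eq:bump}
 \bar\beta:=\int_G\beta\,dg\le Cn^{-D},\qquad\int_G\beta^2\,dg\ge cn^{-D}.
\end{equation}

\emph{Step 2: variation of constants.} The force is evaluated at $x_k=q_k+\frac h2p_k$. We have $x_{k-1}=q_k-\frac h2p_k$, which also defines $x_{-1}$, and
\[
 x_{k+1}-2x_k+x_{k-1}=-h^2\nabla V_{\mu_k}(x_k).
\]
Let $\Omega$ multiply $Z$ by $2$ and $Y$ by $\nu$. For a pair of configurations $\zeta=(\zeta',\zeta'')$, the sequence $E_k\zeta=\cos(kh\Omega)\zeta'+\sin(kh\Omega)\zeta''$ solves the recursion with $a=0$. Define $\zeta_k$ by $x_{k-1}=E_{k-1}\zeta_k$ and $x_k=E_k\zeta_k$, and let $w_k(\zeta)=W_{\mu_k}(E_k\zeta)$. Then
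\[
 \zeta_{k+1}=\zeta_k+aX_k(\zeta_k),\qquad X_k=\frac{h^2}{\sin h\Omega}\big(\nabla_{\zeta''}w_k,\,-\nabla_{\zeta'}w_k\big),
\]
because $E_kX_k=0$ and $E_{k+1}X_k=-h^2\nabla W_{\mu_k}(E_k\zeta)$. In these variables,
\[
 \langle J(z_k),\xi\rangle=-h^{-1}x_{k-1}\cdot\xi x_k=\mathcal J_\xi(\zeta_k),\qquad\mathcal J_\xi(\zeta)=h^{-1}\sin(h\Omega)\zeta''\cdot\xi\zeta'.
\]
For $|\xi|=1$ this is a quadratic form with bounded coefficients. Differentiating it gives
\begin{equation}\label{eq:torque}
 \nabla\mathcal J_\xi(\zeta)\cdot X_k(\zeta)=-h\,\frac d{dt}w_k(e^{t\xi}\zeta)\Big|_{t=0}.
\end{equation}
Let $\zeta_*'=(\Id,e_1)$ and $\zeta_*''=i\zeta_*'$. For $g\in G$ we have $E_k(g\zeta_*)=(e^{2ikh}g,e^{i\nu kh}ge_1)$, so
\begin{equation}\label{eq:orbit}
 w_k(g\zeta_*)=\operatorname{Re}\big(\gamma e^{in(2-\nu)kh}\big)\,\beta_k(g),\qquad\beta_k(g)=\int\beta(Q^{\top}g)\,\mu_k(dQ).
\end{equation}
We choose $\cK$ so that it contains $z_k$ whenever $\zeta_k$ is within distance $1$ of $G\zeta_*$.

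\emph{Step 3: an upper bound for the partial sums.} Let $\mathcal N$ and $\mathcal N'$ be the neighbourhoods of $G\zeta_*$ of radii $n^{-2}$ and $2n^{-2}$. As $W$ is homogeneous of odd degree $n$ in $Y$, we can write
\[
 w_k(\zeta)=\sum_{j\text{ odd},\ |j|\le n}c_{kj}(\zeta)\,e^{ij\nu kh},
\]
with coefficients that do not depend on $\nu$. Take $\zeta\in\mathcal N'$, $Q\in G$ and any value of the phase $\nu kh$. At the point $Q^{\top}E_k\zeta$, both $|\Tr Z|/d$ and $|Y^*Ze_1|$ are at most $1+Cn^{-2}$. By the inequalities of Chebyshev and Markov, the derivatives of $P$ of any fixed order are at most $n^C$ on $[0,1+Cn^{-2}]$. Hence the derivatives of $c_{kj}$ of any fixed order are at most $n^C$ on $\mathcal N'$.

For $j\ne0$ and any numbers $c_k$, Parseval's identity on each period gives
\[
 \int_1^3\Big|\sum_{k\in I}c_ke^{ij\nu kh}\Big|^2d\nu\le\Big(2+\frac{2\pi}h\Big)\sum_{k\in I}|c_k|^2 .
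\]
We apply this to the derivatives of $c_{kj}$, integrate over $\mathcal N'$, and use the Sobolev inequality on balls of radius $n^{-2}$. The result is $\int_1^3\|X_I\|_{C^1(\mathcal N)}^2\,d\nu\le n^C|I|$. Define
\[
 \Lambda(\nu)^2=L+\sum_{\gamma\in\{1,i\}}\sum_I\|X_I\|^2_{C^1(\mathcal N)},
\]
where $I$ runs over the dyadic subintervals of $[0,L)$. Then
\begin{equation}\label{eq:upper}
 \int_1^3\Lambda(\nu)^2\,d\nu\le n^C(s+1)L .
\end{equation}

\emph{Step 4: a lower bound for the total torque.} Consider
\[
 \Gamma_\nu(g)=\sum_{k<L}e^{in(2-\nu)kh}\big(\beta_k(g)-\bar\beta\big).
\]
The weight $1-|2-\nu|$ on $[1,3]$ has the nonnegative Fourier transform $\psi(t)=(\sin(t/2)/(t/2))^2$ in the variable $2-\nu$. It satisfies $\psi(0)=1$ and $\sum_{j\in\mathbb Z}\psi(njh)\le1+8/(nh)$. Each $\beta_k$ is nonnegative with mean $\bar\beta$. Since $\mu_k$ has at most $T$ atoms, $\int\beta_k^2\ge T^{-1}\int\beta^2$. Therefore
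\begin{align*}
 \int_1^3\|\Gamma_\nu\|^2_{L^2(G)}\,d\nu&\ge\sum_{k,l<L}\psi\big(n(k-l)h\big)\Big(\int_G\beta_k\beta_l\,dg-\bar\beta^2\Big)\\
 &\ge L\Big(\frac{c}{Tn^D}-\frac C{n^{2D}}\Big(1+\frac8{nh}\Big)\Big)\ge n^{-C}L .
\end{align*}
Here we used \eqref{eq:bump}, and the last inequality fixes $C_0$.

Comparing with \eqref{eq:upper}, we find a $\nu$ such that $\|\Gamma_\nu\|_{L^2(G)}\ge(n+s)^{-C}\Lambda$, where $\Lambda=\Lambda(\nu)$. Choose $\gamma$ so that $\operatorname{Re}(\gamma\Gamma_\nu)$ has at least half this norm. That function has mean zero on the compact connected group $G$. At some $g$, and in some unit direction $\xi$, its derivative is therefore at least $c\|\Gamma_\nu\|_{L^2(G)}$. By \eqref{eq:orbit}, the function differs from $\sum_{k<L}w_k(g\zeta_*)$ by a constant. With $\zeta_0=g\zeta_*$, identity \eqref{eq:torque} now gives
\begin{equation}\label{eq:signal}
 \big|\nabla\mathcal J_\xi(\zeta_0)\cdot X_{[0,L)}(\zeta_0)\big|\ge\lambda\Lambda,\qquad\lambda=(n+s)^{-C}.
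\end{equation}

\emph{Step 5: the amplitude.} Put $\vartheta=c\lambda n^{-2}/(s+3)$ with $c$ small, and $a=\vartheta/\Lambda$. Lemma~\ref{lem:dyadic} applies with $\varrho=n^{-2}$, so the iterates stay in $\cK$. Since $|aX_{[0,L)}(\zeta_0)|\le\vartheta$, the lemma and \eqref{eq:signal} give
\[
 |\mathcal J_\xi(\zeta_L)-\mathcal J_\xi(\zeta_0)|\ge\lambda\vartheta-C\vartheta^2\ge\tfrac12\lambda\vartheta\ge(n+s)^{-C}.
\]
It remains to choose $L$. The polynomial $W$ has degree $O(n)$ and is bounded by $1$ on the real unit ball, so $|W|\le e^{C_2n}$ on $\cK_\rho$. Also $a\le L^{-1/2}$. Let $L$ be the least power of two above $4\varepsilon^{-2}e^{2C_2n}$. Then $V$ is $\varepsilon$-invariant and bounded on $\cK_\rho$ by a constant $M$, and $s\le C(n+\log(1/\varepsilon))$.
\end{proof}

\begin{remark}\label{rem:separation}
Take $T=1$ and $\varepsilon=h^{C'}$, with $C'$ large and $h$ small. For every schedule, some $\varepsilon$-invariant model has an error in $J$ above $\sqrt\varepsilon$ within $\exp(Ch^{-1/(D+1)})$ steps. On the same class of models, feedback keeps the error below $3\varepsilon$ for $\exp(ch^{-1/(r+1)})$ steps.
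\end{remark}

\begin{remark}\label{rem:cost}
Let $\varepsilon$ be small and $\varepsilon^{-3}\le L\le\exp(\varepsilon^{-c})$. Suppose that a schedule keeps the error in $J$ below $\sqrt\varepsilon$ for $L$ steps on all models of the class. Theorem~\ref{thm:lower} then forces $n_*\ge c\log L$. Under the restriction $h\le C/\log L$, which backward error analysis imposes even on invariant models, this means
\[
 T/h\ge c(\log L)^{D+1}.
\]
The bound is sharp. By Carath\'eodory's theorem there is a positive quadrature rule of degree $K$ with $O(K^D)$ nodes. By analyticity it leaves a torque $O(\varepsilon e^{-cK})$, so $K$ and $1/h$ of order $\log L$ suffice. In comparison, the cost of \eqref{eq:method} is $O((\log L)^{r+1})$ by Remark~\ref{rem:parameters}.
\end{remark}

\section{Results in Two and Three Dimensions}
\label{sec:dims}

For $\SO(2)$ we have $r=D=1$, and \eqref{eq:method} turns the model by $2\pi/n$ at each step. This is a schedule, so Remark~\ref{rem:separation} shows that the exponent in its lifetime $\exp(ch^{-1/2})$ is optimal.

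For $\SO(3)$ we have $r=1$ and $D=3$. Let $\Kin=\frac12|p|^2$, and start from $Q=\Id$ and a vector $S$ of length $\sigma$. One step of the basic method consists of the following updates:
\begin{enumerate}
\item $q\leftarrow q+\frac h2p$;
\item $f\leftarrow-Q\,\nabla V(Q^{\top}q)$;
\item $p\leftarrow p+hf$ and $S\leftarrow S-h\sum_iq_i\times f_i$;
\item $q\leftarrow q+\frac h2p$;
\item multiply $Q$ on the left by the rotation about $S$ through the angle $2\pi/n$.
\end{enumerate}
Turning about $S$ cancels the component of the torque along $S$. The other two components need not cancel, since they only move $S$ on a sphere of radius close to $\sigma$. The overhead is $O(N)$ operations per step. Table~\ref{tab:cost} collects the costs. At degree $14$, for instance, the quadrature rule listed in \citep{KOS} has $960$ nodes, while Theorem~\ref{thm:reservoir} uses $15$.

\begin{table}[h]
\centering
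\begin{tabular}{|l|c|c|c|}
\hline
 & $\SO(2)$ & $\SO(3)$ & General $G$\\
\hline
Rotations in a quadrature rule & $K+1$ & $\asymp K^3$ & $\asymp K^D$\\
\hline
Rotations in a reservoir & $K+1$ & $K+1$ & $\asymp K^r$\\
\hline
Cost of the best schedule & $\asymp\log^2L$ & $\asymp\log^4L$ & $\asymp\log^{D+1}L$\\
\hline
Cost with feedback & $O(\log^2L)$ & $O(\log^2L)$ & $O(\log^{r+1}L)$\\
\hline
\end{tabular}
\caption{The first two rows concern polynomials of degree $K$ and all times. The last two concern analytic models and $L$ steps, in the regime of Remark~\ref{rem:cost}.}
\label{tab:cost}
\end{table}

\section{Conclusion}

Long-time conservation in a symplectic simulation needs neither an exactly symmetric model nor integrability. One force evaluation per step is enough, provided that the orientation of the model responds to the accumulated error. The high cost found in \citep{KOS} reappears for every augmentation that is fixed in advance, however it is distributed in time. Feedback replaces the dimension of the group by its rank.

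Some caveats remain. The results are asymptotic, their constants depend on the system, and we have not tested the method numerically, so its benefit at practical step sizes is not established. As in classical backward error analysis, analyticity excludes cutoff functions of finite smoothness. Theorem~\ref{thm:lower} is a worst-case bound, and neither lower bound covers frames that depend on the particle positions. Finally, Theorem~\ref{thm:reservoir} shows that the rank is the right exponent for conservation over all time. For non-abelian groups, we have not proved that the exponent $r+1$ is optimal among all symplectic feedback methods.

\end{document}
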